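# Auto-Bidding with the Margin as Memory: Tight Regret under a Strict Return on Spend Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-bidding under a strict return-on-spend constraint (ROSC) is studied for algorithms that remember the past only through their *margin*, the value won so far minus the amount paid. Standard algorithms for the problem have this form, and we determine what the restriction costs when prices are smoothly distributed. The optimal regret over $T$ slots is $\Theta(\sqrt T)$ if the markup depends on the margin alone, and $\Theta(T^{1/3})$ if it may also depend on the time. With an additional register of $S$ states it is $\Theta((T/S^2)^{1/3})$, for all $S\le\sqrt T/\ln^3T$. Hence polylogarithmic regret takes $\frac12\log_2T$ extra bits, up to $O(\log\log T)$. The lower bounds allow randomized and non-monotone rules, and hold in nearly every market. The matching algorithms work in truthful auctions with varying values, observe only their own outcomes, and are never in debt.

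## 1. Introduction

In the auto-bidding problem, a bidder takes part in $T$ auctions drawn i.i.d. from an unknown distribution. It sees the value of the current ad slot, bids, and then learns its allocation and payment. It wants to collect as much value as possible while keeping its expected payment below its expected value. This requirement is the ROSC.

The quantity that any such bidder tracks is its margin $M_t$, the value minus the payment over the first $t$ slots. Vaze and Sinha [1] compare four algorithms that use nothing else about the past:

- the truthful bid $v_t$;
- the bid $v_t+M_{t-1}$;
- the bid $v_t+M_{t-1}/\sqrt T$, which is their algorithm $\mathcal A_c$;
- the bid $v_t(1+e^{M_{t-1}/\sqrt T})$, which is the primal-dual algorithm $\mathcal A_{pd}$ of [2].

In the last two, the margin does two jobs. It is the reserve that pays for overbidding, and it is also the only record of what has been learnt about the market. We ask: **how good can a bidder be when its margin is its memory, and how much does each further bit of memory help?**

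On some discrete price distributions, $\sqrt T$ regret is unavoidable whatever the memory [1, 3]. We therefore study regular markets, where the expected surplus crosses zero with a nonzero slope. There, memory turns out to determine the regret exponent.

### 1.1 Prior Work

Feng, Padmanabhan and Wang [2] obtain $O(\sqrt T\log T)$ regret with no violation in truthful auctions, provided that truthful bidding has positive expected surplus. Aggarwal, Fikioris and Zhao [3] obtain $\tilde O(\sqrt T)$ regret in non-truthful auctions with full feedback. Vaze and Sinha [1] bound the regret of $\mathcal A_c$ by $O(\sqrt{T\log T})$ for constant values and threshold allocations, under drift assumptions. They also give a two-point price distribution on which $\mathcal A_{pd}$ has regret $\Omega(\sqrt T)$.

The closest results below $\sqrt T$ concern online linear programming, where each request is seen in full before the decision.

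- Gao et al. [4] make the sum of regret and violation $O(T^{1/3})$ under quadratic growth. They first learn and store a dual price, and then run a subgradient method near it. They also observe that a first-order method which learns well can decide poorly.
- Chen et al. [5] obtain $O(\log^2T)$ regret when inventory starts at zero and is replenished. Their algorithm solves sample linear programs, builds a reserve in the first half of the horizon, and spends it in the second.
- Ma et al. [6] prove an $\Omega(\sqrt T)$ bound for dual algorithms that converge to a fixed price without adapting to the remaining resource.

Our algorithms borrow the stored centre from [4] and the save-then-spend shape from [5]. We know of no earlier lower bound for all functions of the margin, and of no earlier tradeoff between regret and memory for this problem.

### 1.2 Related Problems

**Buffer control.** Keeping a queue or a battery within a range $K$ typically costs about $1/K^2$ per slot, even when the distribution is known. See Berry and Gallager [7] and Srivastava and Koksal [8]. We recover this square-root law as a by-product. The new effect is that, if the level must also encode the distribution, the cost rises to order $1/K$, or $1/(SK)$ with $S$ extra states. Huang and Neely [9] showed that backlogs under drift-based control settle near a scaled dual price, and that subtracting a stored offset shortens them. Our lower bound says how finely such an offset has to be stored in the bidding problem.

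**Learning with finite memory.** Testing and estimation by finite automata go back to Hellman and Cover [10] and Leighton and Rivest [11]. Our bidder also has an exact real number at its disposal, but can write to it only by bidding, which is noisy and costly.

### 1.3 Our Contributions

Besides the regret at time $T$, we consider the *running regret*, which is the largest regret at any time $t\le T$. It is the relevant measure when a campaign may be stopped early. The optimal rates are as follows.

| The bid uses $v_t$, $T$, and | Regret at time $T$ | Running regret |
|---|---|---|
| the margin | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| the margin and the time | $\Theta(T^{1/3})$ | $\Theta(\sqrt T)$ |
| the margin, the time and $S$ states | $\Theta((T/S^2)^{1/3})$ | $\Theta(\sqrt{T/S})$ |

The table is for rules that are never in debt and never bid below the value. Its last row holds for $S\le\sqrt T/\ln^3T$ and $S\le(T/\ln^2T)^{1/3}$, respectively.

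- We prove the lower bounds for repeated identical auctions (Theorem 7). They hold outside a small set of optimal bids, and even if an oracle that knows the distribution writes the register. All but the top-left entry also tolerate a constraint violation of the same order.
- We show that replacing $\sqrt T$ in $\mathcal A_c$ by $\min\{t,T+1-t\}^{2/3}$, and scaling the markup by the value, gives regret $O(T^{1/3})$ (Theorem 9). This rule needs no tuning and no learning phase.
- We give an algorithm with $S$ states and regret $O((T/S^2)^{1/3}+\ln^2T)$ for every $S$ (Theorem 10).

## 2. Problem Formulation

In slot $t$, a triple $(v_t,x_t,p_t)$ is drawn independently from an unknown distribution $\mathcal D$, called the *market*. The value $v_t$ lies in $[0,1]$. The allocation function $x_t:[0,\infty)\to[0,1]$ is non-decreasing. The payment function takes values in $[0,1]$ and satisfies Myerson's condition
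$$p_t(b)=b\,x_t(b)-\int_0^bx_t(z)\,dz .$$
The bidder sees $v_t$, bids $b_t$, and observes $x_t(b_t)$ and $p_t(b_t)$. Put
$$G_t(b)=v_tx_t(b)-p_t(b)\in[-1,1],\qquad M_t=\sum_{s\le t}G_s(b_s),\qquad M_0=0 .$$
Our margin is signed, and equals $-\mathrm{CCV}(t)$ in the notation of [1]. The ROSC is $\mathbb E M_T\ge0$. An algorithm is *debt-free* if $M_t\ge0$ for all $t$ on every input.

We call $r\ge0$ the *markup* of the bid $(1+r)v_t$. Since $p_t(b)\le b\,x_t(b)$, such a bid has $G_t\ge-r$. So any algorithm with markups $0\le r_t\le M_{t-1}$ is debt-free.

**Definition 1.** A *margin rule with $S$ states* bids
$$b_t=h_t(v_t,M_{t-1},w_t,\xi_t).$$
Here $w_t\in\{1,\dots,S\}$ is a register set before slot $t$, and $\xi_t$ is fresh randomness. The Borel functions $h_t$ may depend on $T$ but not on $\mathcal D$. The rule is *clock-free* if $S=1$ and $h_t$ does not depend on $t$.

In the lower bounds, $w_t$ may be any function of the history and of $\mathcal D$. In our algorithms, it is a function of $(t,w_{t-1},M_{t-1})$. Dual averaging with any fixed sequence of regularizers is a margin rule with one state.

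Let $f(r)=\mathbb E[v_tx_t((1+r)v_t)]$ and $g(r)=\mathbb E[G_t((1+r)v_t)]$. By Myerson's condition, the bid $(1+r)v_t$ maximizes $r\,v_tx_t(b)+G_t(b)$. Hence
$$rf(r)+g(r)\ \ge\ rf(r')+g(r')\qquad\text{for all } r,r'\ge0. \tag{1}$$
As $f$ is non-decreasing, $g$ is non-increasing.

**Definition 2.** For $\Lambda\ge2$, a market is *$\Lambda$-regular* if there is $r^\star\in[2/\Lambda,\Lambda]$ such that
$$|\varepsilon|/\Lambda\ \le\ |g(r^\star+\varepsilon)|\ \le\ \Lambda|\varepsilon|\qquad\text{for }|\varepsilon|\le1/\Lambda .$$

In a regular market, let $Z_s(b)=v_sx_s(b)+G_s(b)/r^\star$. The *loss* of slot $s$ is
$$\mathbb E\big[Z_s((1+r^\star)v_s)-Z_s(b_s)\big]\ \ge\ 0,$$
and $L(t)$ is the total loss of the first $t$ slots. Since $g(r^\star)=0$,
$$\mathcal R(t):=t f(r^\star)-\mathbb E\sum_{s\le t}v_sx_s(b_s)=L(t)+\frac{\mathbb EM_t}{r^\star}. \tag{2}$$
By (2), no algorithm satisfying the ROSC earns more than $Tf(r^\star)$. The constant markup $r^\star$ satisfies the ROSC and earns exactly that. Thus $\mathcal R(T)$ is the regret against the benchmark $\mathsf{OPT}$ of [1], which knows $\mathcal D$. The running regret is $\max_{t\le T}\mathcal R(t)$.

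The lower bounds use only the following repeated identical auctions.

**Definition 3.** A market is *smooth* if $v_t=1/4$, $x_t(b)=\mathbf 1\{b\ge\theta_t\}$ and $p_t(b)=\theta_t\mathbf 1\{b\ge\theta_t\}$, where $\theta_t$ has a density $\varphi$ on $[0,1]$ with $1/2\le\varphi\le2$.

In a smooth market, we replace bids above $1$ by $1$, which changes nothing. We write $\theta^\star=(1+r^\star)/4$ for the optimal bid and $d_t=\mathbb E|b_t-\theta^\star|$.

**Lemma 4.** *Every smooth market is $128$-regular, with $r^\star\in[1/2,2]$. Every point of $[1/2,2/3]$ is the optimal bid of some smooth market. In a smooth market, every online algorithm satisfies*
$$\frac1T\sum_{t\le T}d_t\le\sqrt{8L(T)/T}. \tag{3}$$

**Proof.** The surplus $\int_0^{1/4}(\frac14-\theta)\varphi\,d\theta$ lies in $[\frac1{64},\frac1{16}]$. The deficit $\int_{1/4}^b(\theta-\frac14)\varphi\,d\theta$ lies between $\frac14(b-\frac14)^2$ and $(b-\frac14)^2$. So they balance at some $\theta^\star\in[\frac38,\frac34]$. Regularity follows from $g'(r)=-r\varphi(\frac{1+r}4)/16$, valid for almost every $r<3$.

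Next, let $\varphi$ equal $a\in[1,2]$ on $[0,\frac14]$ and $(4-a)/3$ elsewhere. Then $r^\star=\sqrt{3a/(4-a)}$ ranges over $[1,\sqrt3]$, which gives the second claim.

Finally, a bid $b\in[0,1]$ has loss
$$\frac1{r^\star}\int_b^{\theta^\star}(\theta^\star-\theta)\varphi(\theta)\,d\theta\ \ge\ \frac{(b-\theta^\star)^2}8 .$$
Cauchy–Schwarz gives (3). ∎

In the lower bounds, $c$ and $C$ denote positive absolute constants. In the upper bounds, constants depend only on $\Lambda$. Throughout, $T\ge2$.

## 3. Warm-Up

All our algorithms use a markup that is affine in the margin, with slope $1/\kappa$. We analyse them with the potential
$$\Phi(y,\kappa)=\sqrt{\kappa^2+y^2}-\kappa ,$$
where $y$ is the signed distance of the margin from the level at which the markup would be $r^\star$. It satisfies
$$0\le\Phi\le\min\Big\{|y|,\frac{y^2}{2\kappa}\Big\},\qquad y^2=\Phi^2+2\kappa\Phi,\qquad |y|\le\Phi+\kappa. \tag{4}$$
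Put $\alpha=\Lambda^{-2}$ and $\eta=\alpha/2$.

**Lemma 5.** *For every $B\ge1$ there is a constant $C_B$, depending only on $B$ and $\Lambda$, with the following property. Let $y,u,\kappa,\kappa'$ be numbers with*
$$\kappa\ge C_B,\qquad|\kappa'-\kappa|\le\alpha/4,\qquad|u|\le B/\sqrt\kappa .$$
*Play one slot of a $\Lambda$-regular market with markup $(r^\star+y/\kappa)^+$, and let $G$ be the change in the margin. Then $\Phi=\Phi(y,\kappa)$ and $\Phi'=\Phi(y+G-u,\kappa')$ satisfy*
$$\text{loss of the slot}\ \le\ 4\Lambda^5(\Phi-\mathbb E\Phi')+C_B/\kappa, \tag{5}$$
$$\mathbb Ee^{\eta\Phi'}\le(1-1/\kappa)\,e^{\eta\Phi}+C_B/\kappa. \tag{6}$$

The proof is in Appendix A. Inequality (6) is an exponential drift condition in the style of Hajek [12]. Iterating it over slots $t',\dots,t-1$ gives
$$\mathbb E\big[e^{\eta\Phi_t}\mid\text{past at }t'\big]\le\exp\Big(\eta\Phi_{t'}-\sum_{s=t'}^{t-1}\frac1{\kappa_s}\Big)+C_B. \tag{7}$$

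**Lemma 6.** *For a constant $\kappa\ge1$, the rule $r_t=M_{t-1}/\kappa$ is debt-free and has running regret $O(\kappa+T/\kappa)$ in every $\Lambda$-regular market.*

**Proof.** The rule is debt-free because $0\le r_t\le M_{t-1}$. Take $B=1$. If $\kappa<C_B$, the bound follows from $\mathcal R(t)\le T$.

Otherwise apply Lemma 5 with $y_t=M_{t-1}-r^\star\kappa$ and $u=0$. As $\Phi_1\le\Lambda\kappa$, summing (5) gives
$$L(t)+4\Lambda^5\,\mathbb E\Phi_{t+1}=O(\kappa+T/\kappa).$$
By (4), $M_t\le(\Lambda+1)\kappa+\Phi_{t+1}$. Now use (2). ∎

For a constant value $v$ and $\kappa=v\sqrt T$, this rule is $\mathcal A_c$. The term $T/\kappa$ comes from noise in the bid, and the term $\kappa$ from building a margin that is never spent. We next show how far any margin rule can reduce these costs.

## 4. Lower Bound on Regret of Any Margin Rule

A constant bid is perfect in the markets where it happens to equal $\theta^\star$. So we bound how many optimal bids one rule can serve. For a set $\mathfrak M$ of smooth markets, let $\operatorname{size}(\mathfrak M)$ be the outer Lebesgue measure of $\{\theta^\star(\mathcal D):\mathcal D\in\mathfrak M\}$.

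**Theorem 7.** *Fix a margin rule with $S$ states, a number $Q\ge1$, and a set $\mathfrak M$ of smooth markets.*

*(a) If $\mathcal R(T)\le Q$ and $\mathbb EM_T\ge-Q$ in every market of $\mathfrak M$, then*
$$\operatorname{size}(\mathfrak M)\le C\,S\,Q^{3/2}/\sqrt T .$$

*(b) If $\mathcal R(t)\le Q$ and $\mathbb E(-M_t)^+\le Q$ for all $t\le T$ in every market of $\mathfrak M$, then*
$$\operatorname{size}(\mathfrak M)\le C\,S\,Q^2/T .$$
*Moreover, $\mathfrak M$ is empty unless $Q\ge cT^{1/3}$.*

*(c) Suppose the rule is clock-free, debt-free, and never bids below the value. If $\mathcal R(T)\le Q$ in every market of $\mathfrak M$, then*
$$\operatorname{size}(\mathfrak M)\le C\,Q^2/T .$$

By Lemma 4, the set of all smooth markets has size at least $1/6$. This gives the following.

**Corollary 8.** *In the worst smooth market:*

- *a margin rule with $S$ states that satisfies the ROSC has regret at least $c(T/S^2)^{1/3}-1$;*
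- *a debt-free one has running regret at least $c(\sqrt{T/S}+T^{1/3})-1$;*
- *a rule as in (c) has regret at least $c\sqrt T-1$.*

Theorem 7 is proved in Appendix B. To see the idea, suppose that the bids are within about $\delta$ of $\theta^\star$, so that the loss is about $T\delta^2$.

1. The rule can steer its margin by only about $\delta$ per slot. Noise therefore spreads the margin over a set of length at least about $1/\delta$. This also prevents the rule from storing information in the low-order digits of the margin.
2. There are about $1/\delta$ optimal bids that must be told apart. Each needs its own set of (margin, state) pairs, so a total length of $1/\delta^2$ is needed.
3. The margin cannot travel farther than about $T\delta$, so the available length is $ST\delta$.

Hence $\delta\gtrsim(ST)^{-1/3}$, which is (a). In (b) and (c), the margin has to stay of order $Q$. The disjoint-sets argument, with its small exceptional set of parameters, is in the spirit of Rissanen's lower bound for universal coding [13].

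**Remark 1.** Part (c) and Lemma 6 show that $\mathcal A_c$ has the best possible order in its class, so no nonlinear reshaping of its markup helps. Part (b) applies to $\mathcal A_{pd}$, and to dual averaging with any regularizers. Each of them, at some time, has regret or expected debt of order $\sqrt T$, outside an arbitrarily small set of optimal bids.

## 5. Algorithm with Regret $O(T^{1/3})$ and No Extra Memory

Let $\tau_t=\min\{t,T+1-t\}$. Algorithm $\mathcal A_{\rm arch}$ bids
$$b_t=v_t\Big(1+\frac{M_{t-1}}{\tau_t^{2/3}}\Big).$$

**Theorem 9.** *$\mathcal A_{\rm arch}$ is debt-free, and has regret $O(T^{1/3})$ in every $\Lambda$-regular market.*

The algorithm does not need to know $\Lambda$, and by Corollary 8 it is optimal among margin rules with one state. Its margin follows the arch $r^\star\tau_t^{2/3}$. In mid-campaign it holds a reserve of order $T^{2/3}$, far more than solvency requires. The large reserve makes the margin a precise record of $r^\star$. It is cheap because it is built and spent slowly, while the loss is quadratic in the bid error.

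**Proof.** The algorithm is debt-free because $\tau_t\ge1$. Put $\kappa_t=\tau_t^{2/3}$ and $y_t=M_{t-1}-r^\star\kappa_t$. Then $r_t=r^\star+y_t/\kappa_t$, and
$$y_{t+1}=y_t+G_t(b_t)-u_t,\qquad u_t=r^\star(\kappa_{t+1}-\kappa_t).$$
By concavity, $|\kappa_{t+1}-\kappa_t|\le\kappa_t/\tau_t=\kappa_t^{-1/2}$. So Lemma 5, with $B=\Lambda$, applies to every slot with $\tau_t\ge n_0$, for a constant $n_0=n_0(\Lambda)$. We may assume $T>2n_0$.

Each of the fewer than $2n_0$ other slots has loss at most $1+1/r^\star\le\Lambda$. Also $\Phi_{n_0}\le|y_{n_0}|=O(1)$. Summing (5),
$$L(T)=O\Big(1+\sum_{t\le T}\tau_t^{-2/3}\Big)=O(T^{1/3}).$$
By (7), $\mathbb E\Phi_t=O(1)$ at $t=T+1-n_0$, where also $\kappa_t=O(1)$. Then (4) gives $\mathbb EM_{T-n_0}=O(1)$, and hence $\mathbb EM_T=O(1)$. The result follows from (2). ∎

## 6. Algorithm with $S$ States

If the register holds an estimate $a$ of $r^\star$ with accuracy $1/S$, the margin has to encode only the difference $r^\star-a$. The same slope then needs a reserve that is $S$ times smaller. The estimate must be learnt through the margin itself, which we do in a logarithmic number of early updates.

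The algorithm is given $\Lambda$, $S$ and a cap $H\in[1,\infty]$. Let $\lambda=4\Lambda^2\ln T$ and $\Gamma=100\Lambda^2$. For $1\le t\le T+1$, define
$$\kappa_t=\lambda+\min\Big\{\frac{\tau_t}{\Gamma\lambda},\ (S\tau_t)^{2/3},\ H\Big\},\qquad m_t=\frac{\kappa_t}S+\sqrt{\lambda\kappa_t},$$
$$\hat r_t=a+\frac{M_{t-1}-\Gamma m_t}{\kappa_t}. \tag{8}$$
For $j\ge0$, let $t_j$ be the first slot with $\kappa_t\ge2^j\lambda$, so that $t_0=1$. Let $J$ be the largest $j$ such that $t_j$ exists and $2^j\le S^2$. These times are deterministic and need no memory.

**Algorithm 1** (Anchor-Alg)

1. The register holds $a\in\{0,\Lambda/S,\dots,(S-1)\Lambda/S\}$. Initially $a=0$.
2. At the start of each of the slots $t_1,\dots,t_J$, evaluate (8) and replace $a$ by a grid point nearest to $\hat r_t$.
3. In every slot, evaluate (8) with the current $a$, and bid with markup $r_t=\min\{\hat r_t^{\,+},M_{t-1}\}$.

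**Theorem 10.** *Anchor-Alg is a debt-free margin rule with $S$ states. In every $\Lambda$-regular market:*

*(a) with $H=\infty$, its regret is $O\big((T/S^2)^{1/3}+\ln^2T\big)$;*

*(b) with $H=\min\{\sqrt{ST},(T^2/\ln T)^{1/3}\}$, its running regret is $O\big(\sqrt{T/S}+(T\ln T)^{1/3}\big)$.*

The proof is in Appendix C. Together with Corollary 8, Lemma 6 and Theorem 9, it establishes the table in Section 1.3.

**Remark 2.** Taking $S=\lceil\sqrt T\rceil$ gives regret $O(\ln^2T)$. Conversely, Theorem 7(a) shows that regret at most $Q\ge1$ in all smooth markets, under the ROSC, requires $S\ge c\sqrt T/Q^{3/2}$. So the number of bits needed for polylogarithmic regret is $\frac12\log_2T$, up to $O(\log\log T)$.

## 7. Conclusions

We determined the regret of auto-bidders whose memory is their margin and a finite register. In regular markets, the $\sqrt T$ rate of the usual rules comes from their form. A clock lowers it to $T^{1/3}$, and $S$ states lower it by a further factor $S^{2/3}$, until it is polylogarithmic.

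Our bounds leave a polylogarithmic gap when $S$ exceeds the ranges in Section 1.3. The upper bounds also rely on regularity. We do not know whether a single one-state rule can have regret $o(\sqrt T)$ in regular markets and $O(\sqrt T)$ in all markets where truthful bidding has positive surplus.

## Appendix A. Proof of Lemma 5

Let $\varepsilon=y/\kappa$, $\sigma=\varepsilon/\sqrt{1+\varepsilon^2}$ and $r=(r^\star+\varepsilon)^+$. The loss of the slot is $f(r^\star)-f(r)-g(r)/r^\star$. We claim that
$$\sigma g(r)\le-\alpha\sigma^2,\qquad\text{loss}\le2\Lambda^3\sigma^2. \tag{9}$$
By monotonicity, $g(r)$ has the sign opposite to that of $\varepsilon$.

If $|\varepsilon|\le1/\Lambda$, then $r=r^\star+\varepsilon\ge1/\Lambda$ and $|g(r)|\ge|\varepsilon|/\Lambda\ge\alpha|\sigma|$. By (1), $f(r^\star)-f(r)\le g(r)/r$. So the loss is at most $|g(r)\varepsilon|/(rr^\star)\le\Lambda^3\varepsilon^2$.

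If $|\varepsilon|>1/\Lambda$, then $|r-r^\star|\ge1/\Lambda$, so $|g(r)|\ge\alpha\ge\alpha|\sigma|$. The loss is at most $1+1/r^\star\le\Lambda\le\Lambda^3\min\{\varepsilon^2,1\}$.

Since $\min\{\varepsilon^2,1\}\le2\sigma^2$, this proves (9).

Vectors $z\ne0$ and $z'$ satisfy
$$\|z+z'\|\le\|z\|+\frac{\langle z,z'\rangle}{\|z\|}+\frac{\|z'\|^2}{2\|z\|}.$$
Take $z=(\kappa,y)$ and $z'=(\kappa'-\kappa,G-u)$. If $C_B\ge B^2$, then $|u|\le1$, and we get
$$\Phi'-\Phi\le\sigma(G-u)+\big(\sqrt{1-\sigma^2}-1\big)(\kappa'-\kappa)+\frac3\kappa .$$
The middle term is at most $\alpha\sigma^2/4$, and $|\sigma u|\le\alpha\sigma^2/4+u^2/\alpha$. With $D_1=3+B^2/\alpha$, this gives
$$\Phi'-\Phi\le\sigma G+\frac{\alpha\sigma^2}2+\frac{D_1}\kappa. \tag{10}$$
By (9), $\mathbb E\Phi'-\Phi\le-\alpha\sigma^2/2+D_1/\kappa$. Combining this with the loss bound in (9) proves (5).

Hoeffding's lemma gives $\mathbb Ee^{\eta\sigma G}\le\exp(\eta\sigma g(r)+\eta^2\sigma^2/2)$. So, by (9) and (10),
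$$\mathbb Ee^{\eta(\Phi'-\Phi)}\le\exp\Big(\eta\Big(\frac{D_1}\kappa-\frac{\alpha\sigma^2}4\Big)\Big).$$
Let $D_2=4(D_1+2/\eta)/\alpha$, and take $C_B\ge2D_2$.

If $\sigma^2\ge D_2/\kappa$, the right side is at most $e^{-2/\kappa}\le1-1/\kappa$, and (6) holds.

Otherwise $\sigma^2\le1/2$, so $\Phi\le\kappa\varepsilon^2/2\le\kappa\sigma^2\le D_2$. The right side is then at most $1+2\eta D_1/\kappa$. So (6) holds once $C_B\ge(1+2\eta D_1)e^{\eta D_2}$. ∎

## Appendix B. Proof of Theorem 7

In a smooth market, let $X_t=G_t(\theta^\star)$ and $W_n=X_1+\dots+X_n$. The $X_t$ are i.i.d. with mean zero. The variables $G_t(b_t)$ and $X_t$ differ only if $\theta_t$ lies between $b_t$ and $\theta^\star$. Hence
$$|G_t(b_t)-X_t|\le1,\qquad\mathbb P\big(G_t(b_t)\ne X_t\big)\le2d_t. \tag{11}$$
We write $|E|$ for the Lebesgue measure of a Borel set $E$.

**Lemma 11.** *Let $C_0=60$. For all $n\ge0$, Borel $E$ and $|y|\le1$,*
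$$\mathbb P(W_n\in E)\le\frac{C_0(1+|E|)}{\sqrt{n+1}},\qquad\big|\mathbb P(W_n+y\in E)-\mathbb P(W_n\in E)\big|\le\frac{C_0}{\sqrt{n+1}} .$$

**Proof.** Since $\varphi\ge1/2$ on $[0,\frac14]$, the law of $X_t$ is a mixture that gives weight $1/8$ to the uniform law on $[0,\frac14]$. Condition on which summands are drawn from this component, and on the values of the others. Let $N\sim\mathrm{Bin}(n,1/8)$ be the number of uniform summands.

If $N\ge1$, the conditional density of $W_n$ is log-concave with variance $N/192$. A log-concave density on the line is bounded by the reciprocal of its standard deviation [14, Lemma 5.5]. So this density is at most $\beta=20/\sqrt{N+1}$. Being unimodal, it has total variation at most $2\beta$, so a shift by $y$ changes any probability by at most $\beta|y|$.

Conditionally, the two quantities are therefore at most $\beta(1+|E|)$ and $\beta$. For $N=0$ these bounds are trivial. Finally, $\mathbb E[1/(N+1)]\le8/(n+1)$, so $\mathbb E\beta\le60/\sqrt{n+1}$. ∎

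The next lemma says that accurate bidding spreads the margin out. It places no restriction on memory.

**Lemma 12.** *For each $q\in(0,1]$ there is $c_q>0$ with the following property. Let $T^{-1/2}\le\delta\le c_q$. Suppose that an online algorithm in a smooth market, and Borel sets $E_1,\dots,E_T$, satisfy*
$$\frac1T\sum_{t\le T}d_t\le\delta,\qquad\frac1T\sum_{t\le T}\mathbb P(M_{t-1}\in E_t)\ge q .$$
*Then $\frac1T\sum_{t\le T}|E_t|\ge c_q/\delta$.*

**Proof.** Fix $0\le n\le t\le T$. We replace the last $n$ increments of $M_t$ one at a time, as in Lindeberg's method. For $t-n\le s\le t$, put
$$Y_s=M_s+X_{s+1}+\dots+X_t .$$
Both $Y_s$ and $Y_{s-1}$ contain the sum $X_{s+1}+\dots+X_t$, which is independent of everything up to slot $s$. They differ by $G_s(b_s)-X_s$. Condition on the first $s$ slots, and apply (11) and the second bound of Lemma 11:
$$\big|\mathbb P(Y_s\in E)-\mathbb P(Y_{s-1}\in E)\big|\le\frac{2C_0d_s}{\sqrt{t-s+1}} .$$
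The first bound of Lemma 11 applies to $Y_{t-n}$, conditionally on $M_{t-n}$. As $Y_t=M_t$,
$$\mathbb P(M_t\in E)\le\frac{C_0(1+|E|)}{\sqrt{n+1}}+2C_0\sum_{j=0}^{n-1}\frac{d_{t-j}}{\sqrt{j+1}} .$$
Use this with $E=E_{t+1}$ for $n\le t<T$, and bound the first $n$ probabilities by $1$. With $\bar E=\frac1T\sum_t|E_t|$, we obtain
$$q\le\frac nT+\frac{C_0(1+\bar E)}{\sqrt{n+1}}+4C_0\delta\sqrt n .$$
Let $\gamma=q/(16C_0)$ and $n=\lfloor\gamma^2/\delta^2\rfloor$. The first and third terms are each at most $q/4$, and $\sqrt{n+1}\ge\gamma/\delta$. So $1+\bar E\ge q\gamma/(2C_0\delta)$. The claim follows with $c_q=q\gamma/(4C_0)$. ∎

**Lemma 13.** *Fix a margin rule with $S$ states, $q\in(0,1]$ and $K,\bar L\ge1$. Suppose that in every market of a set $\mathfrak M$ of smooth markets,*
$$L(T)\le\bar L,\qquad\frac1T\sum_{t\le T}\mathbb P(|M_{t-1}|\le K)\ge q .$$
*Then $\operatorname{size}(\mathfrak M)=O(SK\bar L/T)$. If $\mathfrak M$ is nonempty, then also $K^2\bar L=\Omega(T)$. The constants depend only on $q$.*

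**Proof.** Let $\delta=\sqrt{8\bar L/T}\ge T^{-1/2}$. If $\delta>c_{q/2}$, then $\bar L=\Omega(T)$ and both claims are trivial. So assume $\delta\le c_{q/2}$, and put $\rho=4\delta/q$.

Choose a maximal family $\mathcal D_1,\dots,\mathcal D_N\in\mathfrak M$ whose optimal bids $\theta_i^\star$ are pairwise more than $2\rho$ apart. By maximality, $\operatorname{size}(\mathfrak M)\le4\rho N$. The intervals $I_i=[\theta_i^\star-\rho,\theta_i^\star+\rho]$ are disjoint. Define
$$E_{t,i}=\Big\{m\in[-K,K]:\ \mathbb P_\xi\big(h_t(\tfrac14,m,w,\xi)\in I_i\big)>\tfrac12\ \text{ for some }w\Big\}.$$
A given pair $(m,w)$ meets this condition for at most one $i$. So each $m$ lies in at most $S$ of the sets, and
$$\sum_{i\le N}|E_{t,i}|\le2KS\qquad\text{for every }t. \tag{12}$$

Now run the rule in $\mathcal D_i$. If $M_{t-1}\in[-K,K]\setminus E_{t,i}$, then, whatever the register holds, the bid falls outside $I_i$ with conditional probability at least $1/2$. So this event has probability at most $2d_t/\rho$. By (3), its probability averaged over $t$ is at most $2\delta/\rho=q/2$.

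Therefore $\frac1T\sum_t\mathbb P(M_{t-1}\in E_{t,i})\ge q/2$, and Lemma 12 gives
$$\frac1T\sum_{t\le T}|E_{t,i}|\ge\frac{c_{q/2}}\delta. \tag{13}$$
By (12) and (13), $N\le2KS\delta/c_{q/2}$. Hence $\operatorname{size}(\mathfrak M)=O(KS\delta^2)$, which is the first claim. For the second, (13) alone gives $2K\ge c_{q/2}/\delta$. ∎

**Proof of Theorem 7(a).** By (2) and $r^\star\ge1/2$, we have $L(T)\le3Q$. By (11) and (3), for every $t\le T$,
$$\mathbb E|M_t|\le\mathbb E|W_t|+2\sum_{s\le T}d_s\le\sqrt T+2\sqrt{24QT}\le11\sqrt{QT}.$$
By Markov's inequality, Lemma 13 applies with $q=1/2$, $K=22\sqrt{QT}$ and $\bar L=3Q$. ∎

**Proof of Theorem 7(b).** Again $L(T)\le3Q$. Since $L(t)\ge0$, (2) gives $\mathbb EM_t\le2Q$. Hence
$$\mathbb E|M_t|=\mathbb EM_t+2\,\mathbb E(-M_t)^+\le4Q .$$
Both claims follow from Lemma 13 with $q=1/2$, $K=8Q$ and $\bar L=3Q$. ∎

**Proof of Theorem 7(c).** Here (2) gives $L(T)\le Q$ and $\mathbb EM_T\le2Q$. We show that, without a clock, a small final margin forces the earlier margins to be small with constant probability.

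The margin is a time-homogeneous Markov chain with increments in $[-\frac34,\frac14]$. Every bid is at least $\frac14$. So, from every state, the law of the increment dominates $\frac18$ times the uniform law on $[0,\frac14]$.

A sum of eight such uniforms has a density bounded away from zero on $[\frac14,\frac74]$. Two translates of this interval by at most $1$ overlap in length at least $\frac12$. Hence there is an absolute $q>0$ such that two copies of the chain at distance at most $1$ can be coupled to coincide eight steps later with probability at least $2q$.

Fix $t\le T$. For $0\le s\le t$, let $Y_s=M_{T-t+s}$, and let $Y'_s$ be a copy of the chain started at $0$. Run them independently until the first time $\nu$ at which $Y_\nu-Y'_\nu\le1$. The difference starts non-negative and moves by at most $1$ per step, so $0\le Y_\nu-Y'_\nu\le1$.

- If $\nu\le t-8$, apply the coupling. If it succeeds, move the two copies together from then on.
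- If $\nu>t-8$, or no such time exists, then $Y'_t\le Y_t+8$ automatically.

Thus $\mathbb P(Y'_t\le Y_t+8)\ge2q$. Now $Y'_t$ has the law of $M_t$, and $Y_t=M_T$ exceeds $2Q/q$ with probability at most $q$. So
$$\mathbb P\big(0\le M_t\le2Q/q+8\big)\ge q\qquad\text{for all }t\le T .$$
Apply Lemma 13 with $K=2Q/q+8$ and $\bar L=Q$. ∎

## Appendix C. Proof of Theorem 10

The algorithm is debt-free because $0\le r_t\le M_{t-1}$. Since $\mathcal R(t)\le T$, we may assume that $T$, and hence $\lambda$, exceeds any given constant depending on $\Lambda$. Note that $e^{-\eta\lambda}=T^{-2}$.

*Epoch $j$* consists of the times $t_j\le t<t_{j+1}$, except that epoch $J$ runs through time $T+1$. We analyse the *unguarded* algorithm, which uses the markup $\hat r_t^{\,+}$, and show that it agrees with Anchor-Alg with high probability.

**Step 1: the schedule.** Let $\Delta_t=\kappa_{t+1}-\kappa_t$ and $k=\kappa_t-\lambda$. As a function of $\tau_t$, $k$ is concave, non-decreasing and zero at zero. So, for $t\le T$,
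$$|\Delta_t|\le\frac k{\tau_t}\le\min\Big\{\frac1{\Gamma\lambda},\frac S{\sqrt k}\Big\}\le\frac{2S}{\sqrt{\kappa_t}} .$$
In particular $|\Delta_t|\le\alpha/4$, and
$$|m_{t+1}-m_t|\le|\Delta_t|\,\frac{m_t}{\kappa_t}\le\frac3{\sqrt{\kappa_t}}. \tag{14}$$
In epoch $j$, either $\kappa_t<2^{j+1}\lambda$ or $2^{j+1}>S^2$. In both cases,
$$2^{-j/2}\le\sqrt2\,m_t/\kappa_t. \tag{15}$$
An epoch $j<J$ has at least $2^j\Gamma\lambda^2-1$ slots, all with $\kappa_t<2^{j+1}\lambda$. Hence
$$\sum_{t\in\text{epoch }j}\frac1{\kappa_t}\ge\frac{\Gamma\lambda}3\qquad(j<J). \tag{16}$$
Finally, $1/\kappa_t\le\Gamma\lambda/\tau_t+(S\tau_t)^{-2/3}+1/H$, so
$$\sum_{t\le T}\frac1{\kappa_t}=O\Big(\ln^2T+(T/S^2)^{1/3}+\frac TH\Big). \tag{17}$$

**Step 2: the register converges.** Put
$$y_t=\kappa_t(\hat r_t-r^\star)=M_{t-1}-\Gamma m_t+\kappa_t(a-r^\star),\qquad\Phi_t=\Phi(y_t,\kappa_t).$$
Say that epoch $j$ *starts well* if, after its register update (if any),
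$$|a-r^\star|\le3\Lambda2^{-j/2}\qquad\text{and}\qquad\Phi_{t_j}\le\begin{cases}2.5\,\Gamma\lambda,&j=0,\\ 81\Lambda^2\lambda,&j\ge1.\end{cases}$$
Epoch $0$ starts well. Indeed $a=0$, $\kappa_1\le1.1\lambda$ and $m_1\le2\kappa_1$, so $\Phi_1\le|y_1|\le\Gamma m_1+\Lambda\kappa_1\le2.5\,\Gamma\lambda$.

Condition on the start of an epoch that starts well. By (15), throughout the epoch,
$$\kappa_t|a-r^\star|\le5\Lambda m_t. \tag{18}$$
As long as $a$ is unchanged, $y_{t+1}=y_t+G_t(b_t)-u_t$ with
$$u_t=\Gamma(m_{t+1}-m_t)-(a-r^\star)\Delta_t .$$
By (14) and (18), $|u_t|\le B/\sqrt{\kappa_t}$ for $B=3(\Gamma+5\Lambda)$. As $\kappa_t\ge\lambda\ge C_B$, Lemma 5 applies. From (7) and Markov's inequality we get two bounds.

- At each time $t$ of the epoch, $\Phi_t\le\Phi_{t_j}+\lambda$, except with probability $(1+C_B)T^{-2}$.
- If $j<J$, the potential at time $t_{j+1}$, before the update, is at most $\lambda$, except with probability $(1+C_B)T^{-2}$. This uses (16) and $\eta\Phi_{t_j}\le\Gamma\lambda/3$, which holds because $\eta\le1/8$.

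We next check that epoch $j\ge1$ starts well if epoch $j-1$ did and the potential before the update at $t_j$ is at most $\lambda$. In that case (4) gives $y^2\le3\kappa_{t_j}\lambda$, so before the update
$$|\hat r_{t_j}-r^\star|\le\sqrt3\cdot2^{-j/2}.$$
Some grid point is within $\Lambda/S\le\Lambda2^{-j/2}$ of $r^\star$. The new $a$ is at least as close to $\hat r_{t_j}$ as that point. So
$$|a-r^\star|\le(\Lambda+2\sqrt3)2^{-j/2}\le3\Lambda2^{-j/2}.$$
The update moves $\hat r_{t_j}$ by the change in $a$, which is at most $3\Lambda(1+\sqrt2)2^{-j/2}$. Afterwards, therefore, $|\hat r_{t_j}-r^\star|\le9\Lambda2^{-j/2}$. As $\kappa_{t_j}\le2^{j+1}\lambda$, (4) gives $\Phi_{t_j}\le81\Lambda^2\lambda$, as required.

Let $\mathcal G$ be the event that every epoch $j$ starts well and satisfies $\Phi_t\le\Phi_{t_j}+\lambda$ throughout. A union bound over the first failure gives $\mathbb P(\mathcal G^c)=O(1/T)$.

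**Step 3: on $\mathcal G$, the two algorithms agree.** In epoch $0$ we have $a=0$. By (8) and induction on $t$, $0\le\hat r_t^{\,+}\le M_{t-1}$ there.

In later epochs $\Phi_t\le82\Lambda^2\lambda$. By (4) and $\lambda\le\kappa_t$,
$$|y_t|\le\Phi_t+\sqrt{2\kappa_t\Phi_t}\le89\Lambda^2\sqrt{\lambda\kappa_t}\le89\Lambda^2\min\{m_t,\kappa_t\}.$$
Together with (18) and $m_t\ge\lambda$, this gives
$$M_{t-1}\ge(\Gamma-89\Lambda^2-5\Lambda)m_t\ge8\Lambda^2\lambda,\qquad\hat r_t\le\Lambda+89\Lambda^2 .$$
So $\hat r_t^{\,+}\le M_{t-1}$ once $\lambda\ge12$. The two algorithms thus make the same bids on $\mathcal G$, and their expected values differ by at most $T\,\mathbb P(\mathcal G^c)=O(1)$.

**Step 4: the regret.** Consider the unguarded algorithm. By (5), an epoch that starts well has conditional loss $O(\lambda+\sum1/\kappa_t)$, the sum being over its slots. There are $J+1=O(\ln T)$ epochs. Each starts badly with probability $O(1/T)$, and then loses at most $\Lambda$ per slot. By (17),
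$$L(T)=O\Big(\ln^2T+(T/S^2)^{1/3}+\frac TH\Big).$$
On $\mathcal G$, every epoch has $\Phi_t=O(\lambda)$, so (4) and (18) give $M_{t-1}=O(m_t)$. Off $\mathcal G$, the margin is at most $T$. Hence $\mathbb EM_t=O(m_{t+1})$. By (2) and Step 3, Anchor-Alg satisfies, for every $t\le T$,
$$\mathcal R(t)=O\Big(\ln^2T+(T/S^2)^{1/3}+\frac TH+m_{t+1}\Big).$$

For (a), take $H=\infty$ and $t=T$. Then $\kappa_{T+1}=\lambda$, so $m_{T+1}\le2\lambda$.

For (b), use $m_{t+1}\le2\lambda+H/S+\sqrt{\lambda H}$. With the stated $H$, each of $T/H$, $H/S$ and $\sqrt{\lambda H}$ is $O\big(\sqrt{T/S}+(T\ln T)^{1/3}\big)$, and so are the remaining terms. ∎
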